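# Exact Sampling by Nested Simulation for Portfolios of Conditionally Independent Positions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nested simulation reprices a portfolio with noise, so the losses it produces have the wrong distribution. We show that idiosyncratic risk can remove this error. Suppose that positions are independent given the systematic factors, that their idiosyncratic states can be redrawn, and that inner trials are unbiased and bounded. If each position's loss has a known support, a polynomial lower bound on its density and a polynomially decaying characteristic function, then for every sufficiently large portfolio we draw *exactly* from the loss distribution, using a bounded expected number of trials per position. If the positions are identically distributed and merely have a bounded density, we identify a sharp threshold, $1+\eta^2/\nu^2$, where $\eta^2$ is the variance of pricing noise and $\nu^2$ that of idiosyncratic risk. Any larger number of trials per position gives total variation error exponentially small in the portfolio size. With any smaller number, the worst-case error of every black-box sampler stays bounded away from zero. Cost is measured in inner trials, and the constants in our upper bounds are large.

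JEL Codes: C15, C63, G32
Key words: nested simulation, exact sampling, loss distribution, idiosyncratic risk, Bernoulli factory

---

A risk manager with a closed-form price for every instrument can draw scenarios, record the loss in each, and so obtain a random sample from the loss distribution. That one sample serves for every loss probability, quantile and tail expectation. When prices must themselves be simulated, each recorded loss contains pricing noise, and the sample comes from a different distribution.

Gordy and Juneja (2008) argued that the damage is small in a large portfolio, because independent pricing errors diversify as idiosyncratic risk does. With $K$ positions and $N$ inner trials for each, the bias in a loss probability has order $1/(KN)$. A fixed $N$ is therefore exact for an infinite portfolio. For a finite portfolio $N$ must grow with the budget $\Gamma$, and the mean square error of the standard estimator falls only as $\Gamma^{-2/3}$.

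In this paper we ask whether a *finite* portfolio can be simulated exactly at a bounded cost per position. Our approach takes their analogy a step further: if pricing noise resembles idiosyncratic risk, it can be used in its place. We assume that positions are independent given the systematic factors and that their idiosyncratic states can be redrawn. We prove three main results.

1. With bounded trials, known supports and two polynomial regularity conditions, exact sampling is possible for all sufficiently large $K$ at expected cost $O(K)$. For a single position it can be impossible.
2. With bounded trials and bounded densities alone, the error is exponentially small in $K$ once the variance of the simulated mean falls below the idiosyncratic variance of the portfolio by a margin of order $K$. For identical positions this takes just over $1+\eta^2/\nu^2$ trials each.
3. In the worst case, no black-box sampler can lower this threshold, however adaptive it is.

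Work on nested risk measurement has mostly sought faster estimators of a given functional. For a loss probability, Broadie et al. (2011) approach the rate $\Gamma^{-4/5}$ by sequential allocation. Giles and Haji-Ali (2019a) reach root mean square error $\varepsilon$ at cost $\varepsilon^{-2}\log^2\varepsilon$ by an adaptive multilevel method, and Xu and Wang (2026) obtain the same order by preintegration. Giles and Haji-Ali (2019b) make this cost independent of $K$, so their method may well be cheaper than ours for one threshold in a very large portfolio. Regression and likelihood ratio methods gain speed by using more of the pricing model's structure (Broadie et al., 2015; Zhang et al., 2022). Closest in spirit are Sun et al. (2011), who show that a bounded inner sample is optimal for estimating the *variance* of a conditional expectation. None of these methods yields exact draws. Under our assumptions, exact draws give the whole distribution function at the ordinary Monte Carlo rate, with no bias and no logarithm.

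Several of our tools are borrowed. We use Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005; Huber, 2016), a variant of the Poisson estimator (Beskos et al., 2006), and the saddlepoint method (Daniels, 1954). Saddlepoint arguments also establish positivity of high powers of polynomials (Bergweiler and Eremenko, 2015). Frees (1994) showed that the density of a sum can be easier to estimate than that of a summand. The idea of letting estimation noise stand in for randomness that is needed anyway appears in the stochastic annealing of Ball et al. (2003).

Section 1 describes the model. Section 2 presents the samplers and the lower bounds. Section 3 gives examples, and Section 4 draws the consequences for risk measures. Proofs are in the appendix.

## 1 Model framework

Let $X$ collect the systematic risk factors up to the horizon. Given $X$, the positions have independent idiosyncratic *states* $\xi_1,\dots,\xi_K$. The loss $W_k$ on position $k$ is an unknown function of $(X,\xi_k)$, and portfolio loss is
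$$Y=W_1+\dots+W_K .$$
Positions that share a state can be merged into one.

A *trial* for position $k$ at state $\xi_k$ returns a variable $U_k$ with $\mathrm E[U_k\mid X,\xi_k]=W_k$. Trials are independent given $X$ and the states. Unless we say otherwise, they take values in $[0,1]$.

Distributions and expectations are conditional on $X$, except where noted. Assumptions are to hold for every $X$ with the same constants, so our error bounds also apply to the joint law of $(X,Y)$. Write
$$\mu_k=\mathrm E[W_k],\quad \nu_k^2=\mathrm V[W_k],\quad \eta_k^2=\mathrm E[(U_k-W_k)^2],\quad \phi_k(t)=\mathrm E[e^{itW_k}].$$
A trial at a fresh state has variance $s_k^2=\nu_k^2+\eta_k^2$. We call the portfolio *homogeneous* if the positions, together with their trials, are identically distributed given $X$. We then drop the index $k$ and put
$$N^\circ=\frac{s^2}{\nu^2}=1+\frac{\eta^2}{\nu^2}.$$

## 2 Simulation framework

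A *sampler* may perform the following operations in any adaptively chosen order:

1. Draw $X$.
2. Draw a fresh state for a position, given a drawn $X$.
3. Run a trial at any state already drawn.
4. Use auxiliary randomness.

It stops almost surely and returns a number $\hat Y$. It is a black-box procedure, in that it learns about a state only through trials.

Its *error* is $\sup_A|P(\hat Y\in A)-P(Y\in A)|$. Its *cost* is the expected number of trials. This also bounds the expected number of states, since a state with no trial need not be drawn. Arithmetic and draws from known distributions are not charged. The samplers that we construct draw $X$ only once.

### 2.1 Exact sampling

**Assumption 1** *There are known constants $B\ge1$, $r\ge0$ and $0<\beta<1$, and intervals $[a_k,b_k]\subset[0,1]$ known given $X$, such that for every $k$:*

1. *$W_k$ lies in $[a_k,b_k]$ and has there a density $f_k(w)\ge B^{-1}\min(w-a_k,\,b_k-w)^r$.*
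2. *$|\phi_k(t)|\le B|t|^{-\beta}$ for all $t\neq0$.*

The densities are unknown. They may be discontinuous or unbounded, and they may differ across positions. The law of the pricing noise may depend on the state in any way.

**Theorem 1** *There are constants $K_0(\beta,r)$ and $C(B,\beta,r)$ with the following property. For every $K\ge K_0$ there is a sampler, depending only on the known quantities in Assumption 1, that has error zero and cost at most $CK$ in every model satisfying that assumption.*

The proof is in Appendix A.1. We split the portfolio into blocks of bounded size and sample each block by rejection. A few positions in a block make its density smooth enough to have a bounded unbiased estimator, and a Bernoulli factory turns that estimator into an acceptance decision. The decision becomes expensive near the ends of the support. The remaining positions in the block make those ends rare enough to offset the expense.

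Conditions of this kind cannot simply be dropped.

**Proposition 1** *Consider models with no systematic factor, with trials in $\{0,1\}$, and in which every $W_k$ has a density.*

1. *If one sampler is exact in two such models, the two laws of $Y$ have the same null sets.*
2. *Every sampler has worst-case error at least $4^{-K-1}$ over the homogeneous models whose density lies between $1/2$ and $3/2$ on $[0,1]$.*
3. *For $K=1$, no sampler is exact in all models satisfying Assumption 1 with support $[0,1]$, $r=0$, $\beta=1/2$ and a sufficiently large fixed $B$.*

The proof is in Appendix A.2.

### 2.2 Sampling with exponentially small error

If an exponentially small error is acceptable, both the assumption and the sampler become much simpler.

**Assumption 2** *For constants $\kappa>0$ and $B\ge1$, at least $\kappa K$ of the losses $W_k$ have densities bounded by $B$.*

The other positions need have no idiosyncratic risk at all. Fix $0<\delta\le1/4$, and positive integers $M_k$ and $N_k$ with $M_k$ dividing $N_k$. The sampler has three steps.

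1. For each position, draw $M_k$ states and divide $N_k$ trials equally among them. Let $\bar U_k$ be the average. Its variance is $v_k=\nu_k^2/M_k+\eta_k^2/N_k$.
2. For each position, draw $J_k$ with $P(J_k=j)=\delta/j!$ for $j\ge2$, and $J_k=0$ otherwise. If $J_k\ge2$, run $J_k$ trials at one fresh state and let $A_k$ be their product divided by $\delta$. Otherwise put $A_k=0$.
3. With $t_0=\delta^3/8000$, form
$$Q(z)=\prod_{k=1}^K\left(1+\bar U_kz+A_kz^{J_k}\right),\qquad \hat p(y)=\frac1{2\pi}\int_{-t_0}^{t_0}e^{-ity}Q(it)\,dt. \tag{1}$$
Draw $\hat Y$ from the density on $[-2K,2K]$ proportional to $\max(\hat p,0)$. If that function vanishes identically, use the uniform density.

**Theorem 2** *Suppose that Assumption 2 holds and that*
$$\sum_{k=1}^K v_k\le\sum_{k=1}^K\nu_k^2-\delta K. \tag{2}$$
*Then this sampler has cost at most $\sum_kN_k+2\delta K$ and error at most $Ce^{-cK}$, where $c,C>0$ depend only on $B$, $\kappa$ and $\delta$.*

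The proof is in Appendix A.3. The polynomial $Q$ is an unbiased estimator of the moment generating function of $Y$. It is not itself a moment generating function. Under (2), however, its "variance" $(\log Q)''(0)$ is positive with high probability, and this forces $\hat p$ to be exponentially close to a probability density. By Proposition 1, the error cannot decay faster than exponentially under Assumption 2.

The best choice is $M_k=N_k$, which gives every trial in step 1 its own state. Repeated trials at one state then occur only in step 2, on an arbitrarily small fraction of the positions. In a homogeneous portfolio we need neither knowledge of the variances nor a whole number of trials per position.

**Corollary 1** *Let the portfolio be homogeneous with density bounded by $B$, and let $\varepsilon>0$. A sampler that knows only $B$ and $\varepsilon$ achieves cost at most $(N^\circ+\varepsilon)K+C$ and error at most $Ce^{-cK}$. The constants $c,C>0$ depend only on $B$ and $\varepsilon$.*

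Unbounded payoffs can be handled by truncation.

**Corollary 2** *In Theorem 2, replace boundedness of the trials by the conditions*
$$\mathrm E[\,|U_k-\mu_k|^q\mid X]\le B_q,\qquad \mathrm E_X[\max_k|\mu_k|^q]\le B_q\qquad(q=1,2,\dots),$$
*with $B_q$ independent of $k$ and $K$. Then a sampler with the same cost bound has error $O(K^{-q})$, for every $q$, for the joint law of $(X,Y)$.*

Both corollaries are proved in Appendix A.4.

### 2.3 Lower bounds on the number of trials

The first part of the next theorem shows that (2) is the right condition. The second shows that the same threshold appears when smooth systematic risk dominates the portfolio and only the unconditional law of $Y$ is wanted.

**Theorem 3**

1. *Let $P$ be a homogeneous model with no systematic factor, in which $U=W+\zeta$ with $\zeta$ independent of the state and $\nu>0$. Fix real $M,N>0$ with*
$$\nu^2/M+\eta^2/N>\nu^2.$$
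*There are $c>0$ and models $P_K$, obtained by reweighting the laws of the two summands by factors $1+O(K^{-1/2})$, such that the following holds for large $K$. Any sampler that uses on average at most $MK$ states and $NK$ trials under $P$ has error at least $c$ under $P$ or under $P_K$.*

2. *Let $U=X+\xi+\zeta$, with independent centered normal summands of variances $1$, $\nu^2>0$ and $\eta^2>0$. The sampler may draw many copies of $X$, but learns about them only through trials. Fix $N<N^\circ$ and an integer $q\ge1$. There are $c>0$ and two sequences of alternative densities for $X$, converging uniformly to the normal density together with their first $2q-1$ derivatives, such that the following holds for large $K$. Any sampler with unconditional cost at most $NK$ in the normal model has error at least $cK^{-q}$ for the unconditional law of $Y$ in one of the three models.*

The proof is in Appendix A.5. In part 1, if $P$ has density at most $B/2$, then $P_K$ has density at most $B$ for large $K$. Taking $M=N$ therefore shows that $N^\circ$ in Corollary 1 cannot be lowered. Taking $M=1$ shows that, when $\eta>0$, the conventional design with one state per position cannot recover the conditional loss distribution for any fixed $N$.

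## 3 Examples

Gordy and Juneja illustrate their results with the normal model of Theorem 3, taking $\nu=3$ and $\eta=10$. Here the threshold can be seen directly. Given $X$, the true loss is $\mathcal N(KX,K\nu^2)$. With $N$ trials per position, each at a fresh state, $\sum_k\bar U_k$ is $\mathcal N(KX,Ks^2/N)$. If $N\ge N^\circ$, adding independent normal noise of variance $K(\nu^2-s^2/N)$ gives an exact draw. Their parameters give $N^\circ=109/9\approx12.11$, so 13 trials suffice. For comparison, they report a bias of about nine basis points in a 1% loss probability for the standard estimator with $N=32$ and $K=100$.

This calculation relies on normality and on known variances. Corollary 2 shows that just over 13 trials per position give error smaller than any power of $K$ for *all* distributions with these variances that satisfy its hypotheses. Theorem 3 shows that 12 trials do not.

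For an example of Assumption 1, take a digital option or a defaultable bond in a structural model. Then $W=\Phi(m+\sigma\xi)$, where $\xi$ is standard normal, $\sigma>0$, and we suppose that $m=m(X)$ is bounded. With $x=\Phi^{-1}(w)$, the density is
$$f(w)=\sigma^{-1}\exp\left(\frac{x^2}2-\frac{(x-m)^2}{2\sigma^2}\right).$$
Put $d=\min(w,1-w)$, so that $d\le e^{-x^2/2}$. Since $x^2/2-m^2\le(x-m)^2\le2x^2+2m^2$, we have $cd^{\,r}\le f(w)\le Cd^{\,\beta-1}$ with $r=2/\sigma^2$ and $\beta=\frac12\min(1,\sigma^{-2})$. The mass within $1/|t|$ of the endpoints is thus $O(|t|^{-\beta})$. The density has at most two monotone pieces, so integration by parts on the remaining interval gives $|\phi(t)|\le C|t|^{-\beta}$.

## 4 Estimating risk measures

In this section laws are unconditional. Under Theorem 1, $L$ independent runs produce an ordinary random sample of $Y$ at cost at most $CKL$. Any estimator of Value-at-Risk, Expected Shortfall or another risk measure then has exactly the distribution it would have with closed-form prices. For instance, the empirical distribution function satisfies
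$$P\Big(\sup_u|\hat F_L(u)-F(u)|>x\Big)\le2e^{-2Lx^2}$$
(Massart, 1990). Under Theorem 2, the law of the whole sample is within $CLe^{-cK}$ of that of an ordinary sample.

Two further consequences concern the loss probability $\alpha=P(Y>u)$, for $0<u<K$.

**Corollary 3**

1. *Suppose that Assumption 1 holds, that $K\ge K_0$, and that $K^{-1}\sum_k\mu_k(X)$ has a density bounded by $B$. Then $\alpha$ has an unbiased estimator, using one draw of $X$, with cost at most $K(1+CK^{-1/4})$ and variance at most $\alpha(1-\alpha)+CK^{-1/4}$. Here $C$ depends only on $B$, $\beta$ and $r$.*
2. *Suppose only that $\lceil6/\beta\rceil$ specified positions satisfy part 2 of Assumption 1. Then $\alpha$ has a bounded unbiased estimator with finite cost. For a fixed portfolio, averaging gives mean square error $O(1/\Gamma)$ at cost $\Gamma$.*

The proof is in Appendix A.6. Gordy and Juneja find that one trial per position is optimal for their estimator as long as the budget grows more slowly than $K^3$. By part 1, for fixed $\alpha$, an average of $1+o(1)$ trials per position asymptotically matches exact pricing, with no upper limit on the budget.

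## 5 Conclusion

For bounded and conditionally independent positions, pricing noise need not distort the simulated loss distribution. Under Assumption 1 the distortion can be removed entirely in a large finite portfolio. Under bounded densities it can be made exponentially small, and for identical positions the worst-case price of doing so is $1+\eta^2/\nu^2$ trials each. In both cases the essential step is to redraw idiosyncratic states while holding the systematic scenario fixed.

We make no claim of speed at present portfolio sizes. The constant in Theorem 1 is very large, and we have not determined its best value. The exponent obtained in Theorem 2 is very small. The lower bounds do not apply to methods that exploit known structure in the pricing function.

## A Proofs

A *$\pi$-coin* is a Bernoulli variable with mean $\pi$. When a procedure calls independent copies of a subroutine up to a stopping time, Wald's identity shows that its cost is the expected number of calls times the cost of one call. We use this fact without further comment.

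### A.1 Proof of Theorem 1

Put
$$j=\lceil6/\beta\rceil,\qquad d=(j+2)(r+1)+3,\qquad K_0=j+\lceil d/\beta\rceil .$$
Divide the portfolio into blocks with between $K_0$ and $2K_0-1$ positions. The blocks are independent, so it suffices to sample one block exactly at bounded cost. In this subsection $c$ and $C$ are positive constants that can be computed from $B$, $\beta$ and $r$.

Subtract $a_k$ from position $k$ and from its trials. Then $W_k\in[0,\ell_k]$ with $\ell_k=b_k-a_k$, and trials lie in $[-1,1]$. Let $\mathcal A$ consist of $j$ positions of the block, and let $\mathcal R$ consist of the other $n\ge d/\beta$. Write $W_S=\sum_{k\in S}W_k$, $\ell_S=\sum_{k\in S}\ell_k$ and $R=W_{\mathcal R}$.

The characteristic function of $W_{\mathcal A}$ is integrable, so $W_{\mathcal A}$ has a bounded continuous density $f$. The block loss has the continuous density
$$p(y)=\mathrm E[f(y-R)]$$
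on $[0,\ell]$, where $\ell=\ell_{\mathcal A}+\ell_{\mathcal R}$. We shall find a constant $H$ and construct, for every $0<y<\ell$, a $p(y)/H$-coin with cost at most $C$. Proposing $y$ uniformly and accepting on heads then gives an exact draw after $\ell H$ proposals on average.

**Elementary bounds.** For a standard Cauchy variable $Z$,
$$P(W_k\le x)\le e\,\mathrm E[e^{-W_k/x}]=e\,\mathrm E[\phi_k(Z/x)]\le eBx^\beta\,\mathrm E|Z|^{-\beta}.$$
The last expectation is finite because $\beta<1$. Taking $x=\ell_k$ shows that $\ell_k\ge c$. Together with the lower bound on $f_k$, this gives
$$cx^{r+1}\le P(W_k\le x)\le Cx^\beta\qquad(0<x\le2). \tag{3}$$

If $0<x\le\ell_S/2$, the point $w_k=x\ell_k/\ell_S$, $k\in S$, has coordinate sum $x$, and each coordinate is at least $cx$ from the ends of its interval. Restrict the convolution integral to a small cube about this point, with side proportional to $x$. Arguing symmetrically at the upper end, we obtain on the respective supports
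$$f(x)\ge c\min(x,\ell_{\mathcal A}-x)^{j(r+1)},\qquad p(x)\ge c\min(x,\ell-x)^{(j+n)(r+1)}. \tag{4}$$

**Four subroutines.** We use Theorem 1 of Huber (2016). For known $A>1$ and $0<\varepsilon<1$, it converts $\pi$-coins with $A\pi\le1-\varepsilon$ into an $A\pi$-coin, using at most $9.5A/\varepsilon$ flips on average.

**Lemma 1** *Suppose that $|G|\le D$ and $0<g_-\le\mathrm E[G]\le g_+\le D$, where $D$, $g_-$ and $g_+$ are known. An $\mathrm E[G]/(2g_+)$-coin can be produced from at most $400D^2/(g_-g_+)$ independent copies of $G$ on average.*

*Proof.* Let $g=\mathrm E[G]$. One copy gives a $(1-g/D)/2$-coin. Double it by Huber's theorem with $\varepsilon=g_-/(2D)$, and take the complement. This gives a $g/D$-coin from at most $38D/g_-$ copies on average. Now multiply by $D/(2g_+)$, by thinning if this factor is at most one, and otherwise by Huber's theorem with $\varepsilon=1/2$. That step takes at most $9.5D/g_+$ flips on average. ∎

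**Lemma 2** *Fix the states of a subset $S$ of the block. For real $t$, the number $e^{itW_S}$ has an unbiased estimator with modulus at most $2$ and cost at most $C(1+t^2)$.*

*Proof.* Let $T_1,T_2,\ldots\in[-1,1]$ be independent averages of one trial from each position in $S$. Put $\tau=t|S|$, $\lambda=1+\tau^2$ and $\lambda'=(\lambda^2+\tau^2)^{1/2}$, so that $\lambda'\le\lambda+1/2$. Draw $I$ from the Poisson distribution with mean $\lambda'$, and return
$$e^{\lambda'-\lambda}\prod_{l=1}^I\frac{\lambda+i\tau T_l}{\lambda'}.$$
Each factor in the product has modulus at most one. By the Poisson generating function, the mean is $e^{i\tau\mathrm E[T_1]}=e^{itW_S}$. ∎

**Lemma 3** *Fix $y$ and the states in $\mathcal R$. The number $f(y-R)$ has an unbiased estimator that is bounded by a constant $D_0$ and has cost at most $C$.*

*Proof.* For real $t$, put $\varepsilon=\min(1,B|t|^{-\beta})$. For $k\in\mathcal A$, apply Lemma 2 at a fresh state, take the real part and add $2\varepsilon$. The result is bounded by $4$ and has mean $2\varepsilon+\operatorname{Re}\phi_k(t)\in[\varepsilon,3\varepsilon]$. Lemma 1 gives a coin $I$ such that $6\varepsilon I-2\varepsilon$ has mean $\operatorname{Re}\phi_k(t)$.

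Treat the imaginary part in the same way. We obtain an unbiased estimator of $\phi_k(t)$ with modulus at most $6\varepsilon$ and cost at most $C\varepsilon^{-2}(1+t^2)\le C(1+|t|)^4$.

Now
$$f(y-R)=\frac1{2\pi}\int e^{-ity}\,e^{itR}\prod_{k\in\mathcal A}\phi_k(t)\,dt.$$
Multiplying independent estimators of the factors gives an unbiased estimator of the integrand. Since $j\beta\ge6$, its modulus is at most $C(1+|t|)^{-6}$. Draw $t$ from the density $\frac52(1+|t|)^{-6}$, divide the estimator by $2\pi$ times that density, and take the real part. The result is bounded, and its cost is at most $C\int(1+|t|)^{-2}dt$. ∎

**Lemma 4** *Fix the states of a subset $S$ of the block. Let $0<y\le1$ and $\theta=1/(4n)$. There is a test, which we call a screen, with cost at most $Cy^{-3}$ and the following properties. If $W_S\le y$, it is passed with probability exactly $\pi_y$, a known number in $[1/2,1]$. If $W_S\ge(1+\theta)y$, it is passed with probability at most $e^{-1/(32y)}$.*

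*Proof.* Choose a smooth function $\omega$ with values in $[0,1]$ that equals one on $[0,1]$ and vanishes outside $(-1,1+\theta)$. Write $\omega(x)=\int\hat\omega(t)e^{itx}dt$, and draw $t$ with density proportional to $|\hat\omega|$. Lemma 2, applied at frequency $t/y$, then gives an unbiased real estimator of $\omega(W_S/y)$ with bound $C$ and cost at most $Cy^{-2}$.

Apply Lemma 1 to one plus this estimator, with $g_-=1$ and $g_+=2$. This gives a $(1+\omega(W_S/y))/4$-coin. Flip it $\lceil1/y\rceil$ times, and pass if the fraction of heads is at least $3/8$. When $W_S\le y$ the coin is exactly fair, which proves the first property. When $W_S\ge(1+\theta)y$ it has mean $1/4$, and the inequality of Hoeffding (1963) proves the second. ∎

**The interior.** Let $y_0=\min(1,\ell_{\mathcal A}/2)$. For $y_0\le y\le\ell-y_0$, (4) gives $p(y)\ge c$. The estimator of Lemma 3, run at fresh states, has mean $p(y)$. Lemma 1 therefore gives a $p(y)/(2D_0)$-coin at cost at most $C$. Thinning gives a $p(y)/H$-coin for any $H\ge2D_0$.

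**The ends.** By reflection it suffices to treat $0<y<y_0$. Consider the following experiment. Draw fresh states in $\mathcal R$, screen each position separately, and then screen the whole set $\mathcal R$.

Let $z_k$ be the probability that position $k$ passes its own screen. By (3) and Lemma 4,
$$cy^{r+1}\le z_k\le C_1y^\beta \tag{5}$$
for a known constant $C_1\ge1$. Let $z$ be the probability that all $n+1$ screens are passed, and put
$$g=\mathrm E[f(y-R)\mid\text{all screens are passed}].$$
The variable $f(y-R)$ vanishes unless $R\le y$. In that case every screen is passed with probability $\pi_y$, independently given the states. Hence
$$zg=\pi_y^{\,n+1}p(y). \tag{6}$$

We need a lower bound on $g$ whose exponent does not depend on $n$. Put $P_y=P(R\le(1-\theta)y)$. If $R\le(1+\theta)y$, removing the largest summand leaves at most $(1-4\theta)(1+\theta)y\le(1-2\theta)y$. By independence and (3),
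$$P(R\le(1+\theta)y)\le\sum_{k\in\mathcal R}P(R-W_k\le(1-2\theta)y)\le\sum_{k\in\mathcal R}\frac{P_y}{P(W_k\le\theta y)}\le Cy^{-(r+1)}P_y .$$
Also by (3), $P_y\ge cy^{n(r+1)}\ge c'e^{-1/(32y)}$. Considering only the last screen, we conclude that
$$z\le P(R\le(1+\theta)y)+e^{-1/(32y)}\le Cy^{-(r+1)}P_y .$$
On the other hand, (4) gives $p(y)\ge cy^{j(r+1)}P_y$. It follows from (6) that
$$g\ge cy^{(j+1)(r+1)}. \tag{7}$$

An *attempt* consists of drawing states for each $k\in\mathcal R$ until one passes its own screen, and then applying the joint screen to the retained states. By (5), an attempt costs at most $Cy^{-r-4}$. It succeeds with probability $z'=z/\prod_kz_k$. A successful attempt yields states with their conditional law given that all screens are passed.

Now perform the following independent steps, stopping at the first failure.

1. For each $k\in\mathcal R$, flip a $z_k/(2C_1y^\beta)$-coin. By Lemma 1 and (5), this costs at most $Cy^{-r-5}$.
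2. Make one attempt.
3. Flip a $g/(2D_0)$-coin by Lemma 1, using (7). Generate each input by making new attempts until one succeeds and then applying Lemma 3 at the retained states.

Step 3 uses on average at most $Cy^{-(j+1)(r+1)}$ inputs, each of cost at most $Cy^{-r-4}/z'$. It is reached with probability at most $z'$, so the factor $z'$ cancels. The total cost is therefore at most $Cy^{-d}$. By (6), all the steps succeed with probability $p(y)/h(y)$, where
$$h(y)=2D_0(2C_1y^\beta)^n\pi_y^{-n-1}\le Cy^{n\beta}$$
is known.

Choose a constant $H\ge2D_0$ that bounds $h$. First flip an $h(y)/H$-coin, and run the three steps only on heads. The result is a $p(y)/H$-coin with cost at most $Cy^{n\beta-d}\le C$. This proves the theorem. ∎

### A.2 Proof of Proposition 1

Condition on the auxiliary randomness. A run of the sampler is then described by a finite binary string. The probability of each possible string is a product of terms $\mathrm E[W_k^a(1-W_k)^b]$, one for each state used. These terms are positive in every model considered. The output laws in any two models therefore have the same null sets, which proves part 1.

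Suppose next that the law of $W$ converges weakly to the uniform law. Each of these terms then converges, and by Scheffé's lemma the output laws converge in total variation.

For part 2, take the densities $1+\frac12\cos(2\pi nw)$ and let $n\to\infty$. They converge weakly to the uniform density. Yet $\mathrm E[\cos(2\pi nY)]$ equals $4^{-K}$ in the $n$th model and zero in the uniform model. The true laws thus remain at least $4^{-K}/2$ apart while the output laws merge. The triangle inequality gives the claim.

For part 3, take densities proportional to $1+\frac12\cos(nw^2)$. By van der Corput's second and first derivative tests (Stein, 1993, Chapter VIII), the integral $\int_0^1e^{i(tw\pm nw^2)}dw$ is $O(n^{-1/2})$ uniformly in $t$, and is $O(1/|t|)$ for $|t|\ge4n$. These densities therefore satisfy Assumption 1 with a common $B$, and converge weakly to the uniform density. They do not converge in total variation, because $\int_0^1\cos^2(nw^2)\,dw\to1/2$. No sampler can be exact for all of them and for their limit. ∎

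### A.3 Proof of Theorem 2

The cost bound follows from $\mathrm E[J_k]=\delta(e-1)$. For the error, we use only that trials lie in $[-1,1]$ and that the $\bar U_k\in[-1,1]$ are independent unbiased estimators of $\mu_k$ whose variances satisfy (2). Since $\mathrm E[A_kz^{J_k}]=\sum_{j\ge2}z^j\mathrm E[W_k^j]/j!$, we have
$$\mathrm E[Q(z)]=\mathrm E[e^{zY}]. \tag{8}$$

**The logarithm of $Q$.** For $|z|\le\sqrt\delta/2$, each factor in (1) is within $1/2$ of one. Thus $\Lambda=K^{-1}\log Q$, defined by summing principal logarithms, is analytic on this disc and satisfies $|\Lambda|\le1$. It is real on the real axis, with $\Lambda(0)=0$ and $|\Lambda'(0)|\le1$. Cauchy's estimates give
$$|\Lambda''(z)|\le32/\delta,\qquad|\Lambda'''(z)|\le384\,\delta^{-3/2}\qquad(|z|\le\sqrt\delta/4). \tag{9}$$

Let
$$V=\Lambda''(0)=\frac1K\sum_k\left(2A_k1[J_k=2]-\bar U_k^2\right).$$
Its mean is $K^{-1}\sum_k(\nu_k^2-v_k)\ge\delta$. The summands are independent and lie in intervals of length $5/\delta$. By Hoeffding's inequality, the event $\mathcal G=\{V\ge\delta/2\}$ fails with probability at most $e^{-K\delta^4/50}$.

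Work on $\mathcal G$ for the moment. By (9), $|\Lambda''(z)-V|\le V/10$ for $|z|\le2t_0$. For real $x$, put $g(z)=\Lambda(z)-xz$. Taylor's formula gives, for real $|s|,|t|\le t_0$,
$$g(s+it)=g(s)+itg'(s)-\tfrac12Vt^2(1+\rho),\qquad|\rho|\le1/10. \tag{10}$$
In particular, $\operatorname{Re}g(s+it)\le g(s)-0.45Vt^2$. Put
$$\varepsilon=e^{-K\delta t_0^2/5}\ge e^{-0.45KVt_0^2}.$$

**The negative part of $\hat p$.** Take $x=y/K$, so that
$$\hat p(y)=\frac1{2\pi i}\int_{-it_0}^{it_0}e^{Kg(z)}dz.$$
Let $\theta$ minimize $g$ on $[-t_0,t_0]$. Replace the path by the three segments through $\theta-it_0$ and $\theta+it_0$. By convexity, $g\le0$ between $0$ and $\theta$. The integrand therefore has modulus at most $\varepsilon$ on the two horizontal segments.

If $|\theta|=t_0$, then $\theta g'(\theta)\le0$ and $g''\ge0.9V$ imply $g(\theta)\le-0.45Vt_0^2$. The integrand is then at most $\varepsilon$ in modulus on the vertical segment as well.

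If $|\theta|<t_0$, then $g'(\theta)=0$. Write $a=KVt^2/2$. Since $|e^{-a\rho}-1|\le e^{a/10}-1$, (10) shows that the vertical segment contributes at least
$$\frac{e^{Kg(\theta)}}{2\pi}\int_{-t_0}^{t_0}\left(2e^{-a}-e^{-0.9a}\right)dt.$$
This is positive, because rescaling $t$ gives $\int_{-t_0}^{t_0}e^{-0.9a}dt\le0.9^{-1/2}\int_{-t_0}^{t_0}e^{-a}dt$. In both cases,
$$\hat p(y)\ge-t_0\varepsilon\qquad\text{for all real }y. \tag{11}$$

**The mass of $\hat p$.** With $\mathcal I=[-2K,2K]$,
$$\int_{\mathcal I}\hat p=\frac1{2\pi i}\int_{-it_0}^{it_0}Q(z)\,\frac{e^{2Kz}-e^{-2Kz}}z\,dz.$$
Move the path to the right half of the boundary of the square with corners $\pm t_0\pm it_0$. For the term containing $e^{2Kz}$, move it further to the left half, collecting the residue $Q(0)=1$.

Up to sign, the remaining integrands are $e^{Kg(z)}/z$, with $x=2$ on the right and $x=-2$ on the left. For real $s$ of the corresponding sign with $|s|\le t_0$, (9) gives $g(s)\le-|s|+16s^2/\delta\le-|s|/2$. By (10), $|e^{Kg}|\le\varepsilon$ on both paths. Each path has length $4t_0$ and satisfies $|z|\ge t_0$. Hence
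$$\Big|\int_{\mathcal I}\hat p-1\Big|\le2\varepsilon. \tag{12}$$

**The output law.** Let $\hat q$ be the density from which $\hat Y$ is drawn. On $\mathcal G$, (11) and (12) give
$$\int_{\mathcal I}|\hat q-\hat p|\le\Big|\int_{\mathcal I}\hat p-1\Big|+2\int_{\mathcal I}\max(-\hat p,0)\le3K\varepsilon.$$
Off $\mathcal G$, (9) still gives $\operatorname{Re}\Lambda(it)\le16t^2/\delta$, so
$$\int_{\mathcal I}|\hat q-\hat p|\le1+4Kt_0e^{16Kt_0^2/\delta}\le2Ke^{K\delta^4/100}.$$
Taking expectations, we obtain
$$\int_{\mathcal I}\big|\mathrm E[\hat q]-\mathrm E[\hat p]\big|\le5K\varepsilon=5Ke^{-c_0K\delta^7}, \tag{13}$$
where $c_0>0$ is an absolute constant. Here $\mathrm E[\hat q]$ is the density of $\hat Y$. Assumption 2 has not yet been used.

**High frequencies.** Suppose that $W_k$ has density and variance at most $B$. For a suitable phase $\vartheta$,
$$1-|\phi_k(t)|=\mathrm E[1-\cos(tW_k-\vartheta)].$$
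By Chebyshev's inequality, $W_k$ lies in a fixed interval of length $4\sqrt B$ with probability at least $3/4$. The part of that interval on which $tw-\vartheta$ is within $a$ of $2\pi\mathbb Z$ has length at most $(2a/|t|)(2\sqrt B|t|/\pi+2)$. Taking $a=c\min(|t|,1)$ makes this length at most $1/(4B)$. Thus $1-|\phi_k(t)|\ge(1-\cos a)/2$, and so $|\phi_k(t)|\le e^{-c\min(t^2,1)}$.

Also, $\int|\phi_k|^2\le2\pi B$ by Plancherel's theorem. Apply the Cauchy–Schwarz inequality to two such positions and the pointwise bound to the others. For $\kappa K\ge2$ and $0<\tau\le1$, this gives
$$\int_{|t|>\tau}\prod_k|\phi_k(t)|\,dt\le Ce^{-cK\tau^2}. \tag{14}$$

By (8), (14) and Fourier inversion, the density $p$ of $Y$ satisfies $\sup|\mathrm E[\hat p]-p|\le Ce^{-cKt_0^2}$. Since $Y\in\mathcal I$, combining this with (13) proves the error bound. Small values of $K$ are covered by enlarging $C$. ∎

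### A.4 Proofs of Corollaries 1 and 2

*Corollary 1.* A density bounded by $B$ has variance at least $1/(12B^2)$, and $s^2\le1/4$. Hence $1\le N^\circ\le3B^2$.

If $U,U'$ are trials at one state and $U''$ is a trial at another, then $U(U'-U'')$ and $(U-U'')^2/2$ have means $\nu^2$ and $s^2$. Run a pilot of $\lceil\varepsilon K/12\rceil$ such triples. By Hoeffding's inequality, it gives an estimate $\hat N\in[1,3B^2]$ with $|\hat N-N^\circ|\le\varepsilon/16$, except with probability $Ce^{-cK}$. Put $m=\lceil8/\varepsilon\rceil$ and $n=\lceil m(\hat N+\varepsilon/8)\rceil$. When the pilot succeeds,
$$N^\circ+\varepsilon/16\le n/m\le N^\circ+\varepsilon/2.$$

Combine the positions in groups of $m$, and treat $1/m$ times the loss of a group as one position. It has variance $\nu^2/m$ and density at most $mB$, and one of its trials costs $m$. For its $\bar U$, use the average of $n$ trials of a single original position at fresh states. Then
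$$\frac{\nu^2}m-\mathrm V[\bar U]=\frac{\nu^2}n\Big(\frac nm-N^\circ\Big)\ge c_1(B,\varepsilon)>0.$$
For a final group of $m'<m$ positions, multiply this average by $m'/m$. That group changes the two sides of (2) by at most one.

For large $K$, the grouped portfolio therefore satisfies (2) with $\delta=\min(c_1/2,\varepsilon/8,1/4)$, and Appendix A.3 applies. We multiply the output by $m$. The pilot and steps 1 and 2 cost at most $\varepsilon K/4$, $(N^\circ+\varepsilon/2)K$ and $\varepsilon K/4$ respectively, up to additive constants. Since $n$ is always bounded, a failed pilot adds only $CKe^{-cK}$ to the cost. ∎

*Corollary 2.* Clip all trials to $[-b,b]$, where $b=K^{1/15}$. Call a quantity *negligible* if it is $O(K^{-q})$ for every $q$. The event $\max_k|\mu_k|>b/2$ has negligible probability, so fix $X$ outside it.

By the moment conditions, clipping changes each trial by a negligible amount $\Delta$ in $L^2$. It therefore changes each $W_k$ by at most $\Delta$ in $L^2$, and each of $\nu_k$ and $\eta_k$ by at most $\Delta$. For large $K$, the clipped trials divided by $b$ satisfy (2) with $\delta'=\delta/(2b^2)$. Run the sampler on them with this parameter, and multiply the output by $b$. The bound (13) becomes $5Ke^{-cK^{1/15}}$.

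Let $p$ be the density of the unclipped $Y/b$. The characteristic functions of the clipped and unclipped scaled sums differ by at most $|t|K\Delta$. The variances $\nu_k^2$ are bounded by $B_2$, so we may apply (14) to the unclipped losses with $\tau=t_0/b=cb^{-7}$. This gives
$$\sup|\mathrm E[\hat p]-p|\le K\Delta+Cbe^{-cK^{1/15}}.$$
Finally, the clipped sum is at most $Kb$ in absolute value, so Markov's inequality gives $P(Y/b\notin\mathcal I)\le\Delta$. All these contributions to the error are negligible. ∎

### A.5 Proof of Theorem 3

Write $\mathrm{KL}$ for relative entropy.

*Part 1.* Form $P_K$ by tilting the law of the first summand by $e^{w/(M\sqrt K)}$ and that of the second by $e^{\zeta/(N\sqrt K)}$. Both summands are bounded, and trials remain in $[0,1]$. Under $P_K$, the true loss on a position is the first summand plus the new mean of the second.

Put $v=\nu^2/M+\eta^2/N$. The mean loss per position increases by $v/\sqrt K+O(1/K)$. By the central limit theorem, $(Y-K\mu)/\sqrt K$ converges in law to $\mathcal N(0,\nu^2)$ under $P$, and to $\mathcal N(v,\nu^2)$ under $P_K$.

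Record separately the two summands of every trial that the sampler runs. Each new state contributes $(1+o(1))\nu^2/(2M^2K)$ to the relative entropy of this record, and each trial contributes $(1+o(1))\eta^2/(2N^2K)$. By the chain rule and the data processing inequality, the laws of the output satisfy
$$\mathrm{KL}(P\,\|\,P_K)\le(1+o(1))\,v/2.$$

Suppose that the errors under both models tended to zero along a subsequence. The standardized outputs would then have the two normal limits above. Relative entropy is lower semicontinuous under weak convergence, so $v^2/(2\nu^2)\le v/2$. This contradicts $v>\nu^2$.

*Part 2.* All laws here are unconditional. Put $t=\sqrt K/\nu$ and $\varepsilon=K^{-q}$, and let
$$g_1(x)=\cos(tx)-e^{-t^2/2},\qquad g_2(x)=\sin(tx).$$
Let $P_0$ be the normal model. For $j=1,2$, obtain $P_j$ by multiplying the density of $X$ by $1+\varepsilon g_j$. The required derivatives converge because $\varepsilon t^{2q-1}\to0$.

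Let $X_1,\dots,X_L$ be the copies of $X$ on which trials are run, in order of first use, and let $n_l\ge1$ be their numbers of trials. Under $P_0$, given everything the sampler has seen, these copies are independent and normal. A state with $n$ trials adds $(\nu^2+\eta^2/n)^{-1}\le n/s^2$ to the posterior precision. The precision of $X_l$ is therefore at most $1+n_l/s^2$.

Let $m_{jl}$ be the posterior mean of $g_j(X_l)$. The formula for the normal characteristic function gives
$$m_{1l}^2+m_{2l}^2\le\exp\Big(-\frac{t^2}{1+n_l/s^2}\Big)+3e^{-t^2/2}\le(1+o(1))\frac{n_l}{e\,s^2t^2},$$
uniformly in $n_l\ge1$. For $n_l\ge t$ the last step uses $e^{-x}\le1/(ex)$. For $n_l<t$ the middle expression is $O(e^{-ct})$.

The likelihood ratio of the observations under $P_j$ and $P_0$ is $\prod_l(1+\varepsilon m_{jl})$. The decision to use an $l$th copy is independent of its value, so
$$\mathrm E_0\sum_{l\le L}m_{jl}=\sum_l\mathrm E_0\big[g_j(X_l)\,1[L\ge l]\big]=0.$$
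Expand the logarithm, using $|m_{jl}|\le2$ and $\mathrm E_0\sum_ln_l\le NK$. For the laws of the observations, we obtain
$$\mathrm{KL}(P_0\|P_1)+\mathrm{KL}(P_0\|P_2)\le(1+o(1))\,\frac{\varepsilon^2}{2e}\,\frac N{N^\circ}. \tag{15}$$

Now let $\psi_1(y)=\cos(ty/K)$ and $\psi_2(y)=\sin(ty/K)$. The variable $tY/K$ equals $tX$ plus an independent standard normal variable. Hence
$$\mathrm E_j[\psi_j(Y)]-\mathrm E_0[\psi_j(Y)]=\big(\tfrac12+o(1)\big)\varepsilon e^{-1/2},\qquad\mathrm V_j[\psi_j(Y)]\to\tfrac12.$$
If all three errors were $o(\varepsilon)$ along a subsequence, the same relations would hold for $\hat Y$. The variational inequality for relative entropy, with $\lambda=\varepsilon e^{-1/2}$, would then give
$$\mathrm{KL}(P_0\|P_j)\ge-\lambda\mathrm E_0[\psi_j(\hat Y)]-\log\mathrm E_j\big[e^{-\lambda\psi_j(\hat Y)}\big]=(1+o(1))\frac{\varepsilon^2}{4e}.$$
Summing over $j$ contradicts (15), since $N<N^\circ$. ∎

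### A.6 Proof of Corollary 3

For part 1, draw $X$ and let $\tilde Y$ be the sum of one trial per position. Flip an independent coin $I$ with mean $\pi=K^{-1/4}$. On heads, also generate an exact draw $\hat Y$ given $X$, by Theorem 1. Return
$$1[\tilde Y>u]+\frac I\pi\left(1[\hat Y>u]-1[\tilde Y>u]\right).$$
The cost is at most $K+C\pi K$. Averaging over $I$ leaves $1[\hat Y>u]$. The estimator therefore has mean $\alpha$, and its variance is $\alpha(1-\alpha)$ plus $(1/\pi-1)$ times the probability that the two indicators differ.

Let $\bar\mu=K^{-1}\sum_k\mu_k$. Given $X$, both $\tilde Y$ and $\hat Y$ have mean $K\bar\mu$ and variance at most $K/4$. By Chebyshev's inequality, the indicators differ with conditional probability at most
$$\min\Big(1,\frac1{2K(\bar\mu-u/K)^2}\Big).$$
Integrating against the density of $\bar\mu$ gives at most $3BK^{-1/2}$, which proves the variance bound.

For part 2, let $\mathcal A$ be the specified positions and $\mathcal R$ all the others, without subtracting any endpoints. The proofs of Lemmas 1–3 use only bounded trials and the decay of $\phi_k$ for $k\in\mathcal A$. They remain valid with constants depending on $K$. Draw $y$ uniformly from $(u,K)$, apply Lemma 3 at a fresh $X$ and fresh states, and multiply by $K-u$. The result is bounded, has finite cost, and has mean $\alpha$. ∎
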